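# Exact Contingent Derivatives of the Perturbation Map in Multiobjective Optimization under Second-Order Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The perturbation map $W$ of a parametrized multiobjective problem selects the minimal points of the feasible value map $Y$. Assuming a domination property, an upper Lipschitz condition, and proper minimality, Tanino proved that the minimal points of the contingent derivative $DY$ belong to $DW$. He left the determination of $DW$ open. We enlarge his inner estimate and prove it under a local domination property alone. We then consider $C^2$ inequality-constrained problems with a solid ordering cone, locally bounded level sets, a unique decision for the nominal value, the Mangasarian–Fromovitz condition, and second-order sufficiency at every multiplier. If a strong second-order condition holds, or if the Hessian of the objective avoids a null set, the graphical closure of the enlarged estimate equals $DW$ and is given by an explicit formula. Convexity, proper minimality, and uniqueness of multipliers are not required. In the remaining cases, $DW$ can depend on third derivatives.

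**Key Words.** Multiobjective optimization, perturbation maps, contingent derivatives, second-order conditions, Lagrange multipliers.

## 1. Introduction

When a multiobjective problem depends on a parameter $u$, its optimal value is the set $W(u)=\operatorname{Min}_P Y(u)$ of feasible values that are minimal with respect to a cone $P$. The first-order motion of this set near one of its points is described by the contingent derivative $DW$. The basic result, due to Tanino (Ref. 1, Theorem 3.2), is

$$\operatorname{Min}_P DY(u)\subset DW(u). \tag{1}$$

It assumes that $Y$ is $P$-minicomplete and upper locally Lipschitz and that the nominal point is properly minimal. The inclusion can be strict. The open problems listed in Ref. 1 are to characterize $DW$, to study the Lipschitz continuity of $W$, and to refine the results for multiobjective programming.

Convex problems were treated by Tanino (Ref. 2) and Shi (Ref. 3). In the nonconvex case, Shi (Ref. 4) weakened the hypotheses of (1) and gave conditions for equality; see also Kuk, Tanino, and Tanaka (Ref. 5). The closest work to ours is that of Luc, Soleimani-damaneh, and Zamani (Ref. 6), who computed the derivative of $W$ at uniformly efficient values. Uniform efficiency means that all nearby efficient values are efficient for one larger cone. Second-order derivatives of $W$ were estimated by Wang and Li (Ref. 7) and computed, again under uniform efficiency, by Bao and Cao (Ref. 8). Hessians have also been used to follow individual efficient solutions (Refs. 9–10) and to study the boundary of the Pareto critical set (Ref. 11).

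Uniform efficiency fails in common situations, for instance at an end of a smooth Pareto front where the trade-off becomes infinite. There, $DY$ need not determine $DW$ at all (Example 4.1). Our main result, Theorem 4.1, gives an exact formula which covers such points. It applies to $C^2$ problems satisfying Assumption 4.1 and either a strong second-order condition or a genericity condition. The formula compares directions first by the linearized objectives and then by the Hessians of the Lagrangian. This device comes from the scalar theory of Shapiro (Ref. 12) and Auslender and Cominetti (Ref. 13), where it yields derivatives of optimal *solutions*. With several objectives, it is already needed for the first derivative of the optimal *value*.

Section 2 introduces contingent derivatives with second-order bounds. Section 3 uses them to strengthen (1) for general set-valued maps. Section 4 proves the exact formula and, under stronger assumptions, a Lipschitz property of $W$. Section 5 treats right-hand side perturbations and, under the strong second-order condition, decides when (1) is an equality.

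## 2. Contingent Derivatives with Second-Order Bounds

Let $U$ be a Banach space and $P\subset R^p$ a pointed closed convex cone with dual cone $P^+$. We write $y\leqq_P y'$ if $y'-y\in P$. Fix $\pi\in\operatorname{int}P^+$, scaled so that

$$\|v\|\le\langle\pi,v\rangle,\qquad v\in P. \tag{2}$$

A nonempty compact section $S\cap(y-P)$ of a set $S$ contains a point of $\operatorname{Min}_PS$, namely any minimizer of $\langle\pi,\cdot\rangle$ over the section.

All nominal points are translated to the origin and omitted from the notation for derivatives. Let $F$ be a set-valued map from $U$ to $R^p$ with $0\in F(0)$.

**Definition 2.1.** Let $q:U^*\times P^+\to R\cup\{+\infty\}$ be any function. A *$q$-sequence of $F$ for $(u,y)$* is a sequence $(h_k,u_k,y_k)\to(0,u,y)$ such that $h_k>0$, $h_ky_k\in F(h_ku_k)$, and, for some $\epsilon_k\to0$,

$$\langle\nu,u_k\rangle+\langle\mu,y_k\rangle\le h_k\big(q(\nu,\mu)+\epsilon_k\big),\qquad\text{for all }(\nu,\mu)\in U^*\times P^+. \tag{3}$$

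We denote by $D^qF(u)$ the set of all $y$ for which such a sequence exists.

For $q\equiv+\infty$, this is the contingent derivative $DF(u)$. A diagonal argument shows that $D^qF$ has a closed graph. Note also that (3) remains true when $y_k$ is replaced by a point of $y_k-P$.

Following Rockafellar (Ref. 14), we call $F$ *proto-differentiable* at the origin if the distance from each point of $\operatorname{graph}DF$ to $h^{-1}\operatorname{graph}F$ tends to zero as $h\downarrow0$.

**Proposition 2.1.** If

$$D(F+P)(0)\cap(-P)=\{0\}, \tag{4}$$

then $\operatorname{Min}_PD^qF(u)=\operatorname{Min}_PD^q(F+P)(u)$ for all $q$ and $u$.

**Proof.** Since $D^qF(u)\subset D^q(F+P)(u)$, it suffices to prove that $D^q(F+P)(u)\subset D^qF(u)+P$. Take a $q$-sequence of $F+P$ for $(u,y)$, and choose $v_k\in P$ with $h_k(y_k-v_k)\in F(h_ku_k)$.

Suppose that, along a subsequence, $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to v$. With $r_k=\min\{\|v_k\|,h_k^{-1/2}\}$, we have

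$$h_kr_k\big(y_k/r_k-v_k/\|v_k\|\big)\in F\big(h_kr_k(u_k/r_k)\big)+P.$$

As $r_k\to\infty$ and $h_kr_k\to0$, this gives $-v\in D(F+P)(0)$, contrary to (4). Hence, a subsequence of $\{v_k\}$ converges to some $v\in P$, and $y-v\in D^qF(u)$. □

**Remark 2.1.** Suppose that $F$ is upper locally Lipschitz at $0$ and that $0$ is properly minimal, that is, $\operatorname{cl}\operatorname{cone}F(0)\cap(-P)=\{0\}$. Then $DF(0)\subset\operatorname{cl}\operatorname{cone}F(0)$ by the Lipschitz property, and $D(F+P)(0)=DF(0)+P$ by Corollary 2.1 of Ref. 1. Thus, (4) holds. A condition of the same type as (4) was used by Shi (Ref. 4).

## 3. An Enlarged Inner Estimate for the Perturbation Map

Let $Y$ be a set-valued map from $U$ to $R^p$, let $W(u)=\operatorname{Min}_PY(u)$, and suppose that $0\in W(0)$.

**Assumption 3.1.** For all $(u,y)$ near $(0,0)$, the section $Y(u)\cap(y-P)$ meets $W(u)$ whenever it is nonempty and bounded.

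This holds if $Y$ is $P$-minicomplete, i.e., $Y(u)\subset W(u)+P$ for $u$ near $0$. It also holds if $Y$ merely has closed values.

**Lemma 3.1.** Let Assumption 3.1 hold, and let $(h_k,u_k,y_k)$ be a $q$-sequence of $Y+P$ for $(u,y)$. Suppose that every point of $D^q(Y+P)(u)\cap(y-P)$ is within distance $\rho<\infty$ of $y$. Then, for large $k$, there are $y_k'$ such that

$$h_ky_k'\in W(h_ku_k),\qquad\limsup_k\|y_k'-y\|\le\rho.$$

**Proof.** Put
$$S_k=\{y'\mid y'\leqq_Py_k,\ h_ky'\in Y(h_ku_k)+P\}.$$
This set contains the segment joining any of its points to $y_k$. Let $r>\rho$. If infinitely many $S_k$ had a point at distance at least $r$ from $y_k$, they would have one at distance exactly $r$. These points satisfy (3). A cluster point of them would therefore lie in $D^q(Y+P)(u)\cap(y-P)$ at distance $r$ from $y$, which is impossible.

Thus, for each $r>\rho$, the set $S_k$ eventually lies within distance $r$ of $y_k$. Assumption 3.1 now provides $y_k'\in S_k$ with $h_ky_k'\in W(h_ku_k)$. □

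Taking the union over all functions $q$, we define

$$M(u)=\bigcup_q\operatorname{Min}_PD^q(Y+P)(u). \tag{5}$$

**Theorem 3.1.** Under Assumption 3.1, $M(u)\subset DW(u)$ for every $u\in U$. If $Y$ also satisfies (4), then $Y+P$ may be replaced by $Y$ in (5).

**Proof.** Apply Lemma 3.1 with $\rho=0$, and then Proposition 2.1. □

By Remark 2.1, Tanino's theorem follows from the single term $q\equiv+\infty$. The other terms add information even under his hypotheses.

**Example 3.1.** (Ref. 1, Example 3.2.) Let $P=R^2_+$ and
$$Y(u)=\{(t,-t^2)\mid0\le t\le\max(u,0)\}.$$
The hypotheses of (1) hold, but $\operatorname{Min}_PDY(1)=\{(0,0)\}$, while $DW(1)=[0,1]\times\{0\}$. For $a\in[0,1]$, let $q(0,(0,1))=-a^2$, and let $q=+\infty$ elsewhere. Then $D^qY(1)=[a,1]\times\{0\}$, whose minimal point is $(a,0)$. Hence, $M(1)=DW(1)$.

## 4. Exact Sensitivity in Smooth Multiobjective Optimization

From now on, $P$ has an interior point $e$, and $U=R^m$. Let $f$ and $g$ be $C^2$ maps from $R^n\times R^m$ to $R^p$ and $R^l$, and let

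$$X(u)=\{x\mid g(x,u)\le0\},\qquad Y(u)=f(X(u),u). \tag{6}$$

We suppose that $0\in X(0)$ and $f(0,0)=0\in W(0)$. A point $z=(x,u)$ is *feasible* if $x\in X(u)$, and *efficient* if also $f(z)\in W(u)$.

A vector $c\in R^n$ is identified with $(c,0)\in R^n\times R^m$. For a $C^2$ function $\varphi$, we write, componentwise,
$$\varphi'\zeta=\nabla\varphi(0)\zeta,\qquad\varphi^{(2)}(\zeta)=\tfrac12\langle\zeta,\nabla^2\varphi(0)\zeta\rangle.$$
Let $J=\{j\mid g_j(0)=0\}$. For $\omega=(\mu,\lambda)$, put
$$L(z,\omega)=\langle\mu,f(z)\rangle+\langle\lambda,g(z)\rangle,\qquad Q_\omega(\zeta)=\langle\mu,f^{(2)}(\zeta)\rangle+\langle\lambda,g^{(2)}(\zeta)\rangle.$$
The multiplier set and the critical cone are
$$\Lambda=\{\omega\in P^+\times R^l_+\mid\langle\mu,e\rangle=1,\ \operatorname{supp}\lambda\subset J,\ \nabla_xL(0,\omega)=0\},$$
$$K=\{c\in R^n\mid f'c\leqq_P0,\ g_j'c\le0\text{ for }j\in J\}.$$

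If $\omega\in\Lambda$, $c\in R^n$, $f'c\leqq_P0$, and $g_j'c\le0$ for $j\in\operatorname{supp}\lambda$, then

$$\langle\mu,f'c\rangle=0,\qquad g_j'c=0\quad\text{for }j\in\operatorname{supp}\lambda, \tag{7}$$

because $\nabla_xL(0,\omega)c=0$ is a sum of nonpositive terms.

**Assumption 4.1**

(i) The sets $\{x\in X(u)\mid f(x,u)\leqq_Py\}$ are uniformly bounded for $(u,y)$ near $(0,0)$.

(ii) The only $x\in X(0)$ with $f(x,0)=0$ is $x=0$.

(iii) There is $x^\circ\in R^n$ with $g_j'x^\circ<0$ for all $j\in J$.

(iv) $Q_\omega(c)>0$ for all $\omega\in\Lambda$ and $c\in K\setminus\{0\}$.

Condition (i) makes the sections in Assumption 3.1 compact, so that assumption holds. Condition (ii) is also imposed in Ref. 1, and (iii) is the Mangasarian–Fromovitz condition. Condition (iv) is the vector form of the second-order sufficient condition used by Robinson (Ref. 15). We first collect some standard facts.

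**Lemma 4.1.** Under Assumption 4.1, the following statements hold.

(a) If $z_k=(x_k,u_k)$ are feasible, $u_k\to0$, and $f(z_k)\leqq_Py_k\to0$, then $z_k\to0$.

(b) Let $z$ be near $0$, $I\subset J$, $a\in R^p$, and $b\in R^I$. Suppose that no $w\in R^n$ satisfies
$$\nabla_xf(z)w+a\in-\operatorname{int}P,\qquad\nabla_xg_j(z)w+b_j<0\quad(j\in I).$$
Then some $\omega\in P^+\times R^l_+$ satisfies $\langle\mu,e\rangle=1$, $\operatorname{supp}\lambda\subset I$, $\nabla_xL(z,\omega)=0$, and $\langle\mu,a\rangle+\sum_{j\in I}\lambda_jb_j\ge0$.

(c) If $z_k\to0$ are efficient, then along a subsequence there are $\omega_k\in P^+\times R^l_+$ with
$$\nabla_xL(z_k,\omega_k)=0,\qquad\lambda_{kj}g_j(z_k)=0\text{ for all }j,\qquad\omega_k\to\omega\in\Lambda.$$
Moreover, $\Lambda$ is nonempty and compact.

**Proof.** (a) The sequence $\{x_k\}$ is bounded by (i). A cluster point $x$ satisfies $x\in X(0)$ and $f(x,0)\leqq_P0$. Minimality and (ii) give $x=0$.

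(b) Separate the affine set formed by the left-hand sides from the open convex cone $(-\operatorname{int}P)\times(-\infty,0)^I$. This gives a nonzero $\omega$ with all the required properties except the normalization. If $\mu=0$, then $\nabla_xL(z,\omega)x^\circ=0$ forces $\lambda=0$. Hence, $\langle\mu,e\rangle>0$, and we can normalize.

(c) Apply (b) at $z_k$, with $a=0$, $b=0$, and $I$ the set of constraints active at $z_k$. A solution $w$ would contradict efficiency. The vectors $\mu_k$ lie in a compact base of $P^+$, and $\nabla_xL(z_k,\omega_k)x^\circ=0$ bounds $\lambda_k$. The same argument at $z=0$ proves the last assertion. □

We now describe the candidate for $DW$. Let $T=\{\zeta\in R^{n+m}\mid g_j'\zeta\le0\text{ for }j\in J\}$. For $\zeta\in T$, put
$$I(\zeta)=\{j\in J\mid g_j'\zeta=0\},\qquad\Lambda(\zeta)=\{\omega\in\Lambda\mid\operatorname{supp}\lambda\subset I(\zeta)\},$$
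$$C(\zeta)=\{c\in R^n\mid f'c\leqq_P0,\ \zeta+c\in T\}.$$
Thus, $C(\zeta)$ consists of the changes of decision that are feasible and no worse to first order.

**Definition 4.1.** A pair $(\zeta,\sigma)\in T\times R^l_+$ is *admissible* if $\Lambda(\zeta)\ne\varnothing$ and some $w\in R^{n+m}$ satisfies

$$g_j'w+g_j^{(2)}(\zeta)+\sigma_j=0,\qquad j\in I(\zeta). \tag{8}$$

An admissible pair is *undominated* if the number

$$\Delta(\zeta,\sigma,c)=\max_{\omega\in\Lambda(\zeta)}\big[Q_\omega(\zeta+c)-Q_\omega(\zeta)-\langle\lambda,\sigma\rangle\big] \tag{9}$$

is nonnegative for every $c\in C(\zeta)$. We set

$$E(u)=\{f'\zeta\mid\zeta=(d,u),\ d\in R^n,\ (\zeta,\sigma)\text{ is undominated for some }\sigma\}. \tag{10}$$

The vector $\sigma$ is the second-order slack in the constraints. The map $E$ involves only derivatives of order at most two at the nominal point.

**Proposition 4.1.** Under Assumption 4.1, $DW(u)\subset E(u)$ for every $u$.

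**Proof.** Let $y\in DW(u)$. There are efficient points $z_k=(x_k,h_ku_k)$ with $h_k\downarrow0$, $u_k\to u$, and $f(z_k)/h_k\to y$. By Lemma 4.1, $z_k\to0$, and we have multipliers $\omega_k\to\omega\in\Lambda$. We pass to subsequences freely. In particular, we take the set of constraints active at $z_k$ to be constant.

*Step 1: the sequence $\{z_k/h_k\}$ is bounded.* Otherwise, we may assume that $\|z_k\|/h_k\to\infty$ and $z_k/\|z_k\|\to c\in R^n$. Then $f'c=0$, $c\in K\setminus\{0\}$, and $g_j'c=0$ for the constraints active at $z_k$. Hence, $\nabla_xL(0,\omega_k)c=0$, and
$$0=\frac{[\nabla_xL(z_k,\omega_k)-\nabla_xL(0,\omega_k)]c}{\|z_k\|}\to2Q_\omega(c).$$
This contradicts (iv). We may thus assume that $\zeta_k=z_k/h_k\to\zeta=(d,u)\in T$, with $f'\zeta=y$.

*Step 2: choice of $\sigma$.* Let $I=I(\zeta)$. For $j\in I$, we may assume that
$$\sigma_{kj}=-g_j(z_k)/h_k^2\to\bar\sigma_j\in[0,+\infty].$$
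Let $I_0=\{j\in I\mid\bar\sigma_j<\infty\}$. With $w_k=(\zeta_k-\zeta)/h_k$, Taylor's formula gives
$$g_j'w_k+g_j^{(2)}(\zeta)=-\sigma_{kj}+o(1),\qquad j\in I.$$
Therefore, the linear system
$$g_j'w+g_j^{(2)}(\zeta)=-\bar\sigma_j\ \ (j\in I_0),\qquad g_j'w+g_j^{(2)}(\zeta)\le0\ \ (j\in I\setminus I_0)$$
is solvable after arbitrarily small changes of its right-hand side. The right-hand sides for which a finite linear system is solvable form a polyhedron, hence a closed set. So the system itself is solvable. This yields $\sigma\ge0$ satisfying (8), with $\sigma_j=\bar\sigma_j$ on $I_0$.

*Step 3: the pair $(\zeta,\sigma)$ is admissible and undominated.* If not, there is $c\in C(\zeta)$ with

$$Q_\omega(\zeta+c)-Q_\omega(\zeta)-\langle\lambda,\sigma\rangle<0,\qquad\text{for all }\omega\in\Lambda(\zeta). \tag{11}$$

If $\Lambda(\zeta)$ is empty, we take $c=0$. Since $\Lambda(\zeta)$ is compact, (11) persists when $c$ is replaced by $\theta c$, with $\theta<1$ close to $1$. We may thus assume that $g_j'(\zeta+c)<0$ for $j\in J\setminus I$. Put
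$$a=f^{(2)}(\zeta+c)-f^{(2)}(\zeta),\qquad b_j=g_j^{(2)}(\zeta+c)-g_j^{(2)}(\zeta)-\sigma_j\quad(j\in I_0).$$
By (11) and Lemma 4.1(b) at $z=0$, there is $\tilde w\in R^n$ with $f'\tilde w+a\in-\operatorname{int}P$ and $g_j'\tilde w+b_j<0$ for $j\in I_0$.

The point $\tilde z_k=z_k+h_kc+h_k^2\tilde w$ has the same parameter as $z_k$. For $\varphi=f$ or $g_j$,
$$\varphi(\tilde z_k)-\varphi(z_k)=h_k\varphi'c+h_k^2\big[\varphi'\tilde w+\varphi^{(2)}(\zeta+c)-\varphi^{(2)}(\zeta)+o(1)\big].$$
As $f'c\leqq_P0$, we get $f(\tilde z_k)-f(z_k)\in-\operatorname{int}P$ for large $k$.

For $j\in I$, we have $g_j'c\le0$. Hence, $\limsup g_j(\tilde z_k)/h_k^2$ is at most $g_j'\tilde w+b_j<0$ if $j\in I_0$, and equals $-\infty$ otherwise. For $j\in J\setminus I$, we have $g_j(\tilde z_k)/h_k\to g_j'(\zeta+c)<0$. The constraints outside $J$ hold by continuity. Thus, $\tilde z_k$ is eventually feasible, which contradicts the efficiency of $z_k$. □

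For the opposite inclusion, we associate with each admissible pair
$$N(\zeta,\sigma)=\{c\in C(\zeta)\mid\Delta(\zeta,\sigma,c)\le0\},\qquad\rho(\zeta,\sigma)=\sup_{c\in N(\zeta,\sigma)}\langle\pi,-f'c\rangle.$$
Note that $0\in N(\zeta,\sigma)$.

**Proposition 4.2.** Let Assumption 4.1 hold.

(a) The sets $N(\zeta,\sigma)$ are uniformly bounded when $(\zeta,\sigma)$ ranges over a bounded set of admissible pairs.

(b) If $(\zeta,\sigma)$ is admissible and $\zeta=(d,u)$, then
$$\operatorname{dist}(f'\zeta,M(u))\le\rho(\zeta,\sigma),\qquad\limsup_{h\downarrow0}\operatorname{dist}\big((u,f'\zeta),h^{-1}\operatorname{graph}W\big)\le\rho(\zeta,\sigma).$$

**Proof.** (a) Suppose that $(\zeta_k,\sigma_k)$ is bounded, $c_k\in N(\zeta_k,\sigma_k)$, and $\|c_k\|\to\infty$. Choose $\omega_k\in\Lambda(\zeta_k)$. Along a subsequence, $\omega_k\to\omega\in\Lambda$ and $c_k/\|c_k\|\to c\in K$. Dividing
$$Q_{\omega_k}(\zeta_k+c_k)\le Q_{\omega_k}(\zeta_k)+\langle\lambda_k,\sigma_k\rangle$$
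by $\|c_k\|^2$ gives $Q_\omega(c)\le0$, contrary to (iv).

(b) Put $\nu_\omega=-\nabla_uL(0,\omega)$. For $z=(x,v)\to0$, uniformly in $\omega\in\Lambda$,

$$\langle\nu_\omega,v\rangle+\langle\mu,f(z)\rangle=Q_\omega(z)-\langle\lambda,g(z)\rangle+o(\|z\|^2). \tag{12}$$

With $\inf\varnothing=+\infty$, define
$$q(\nu,\mu)=\inf\{Q_\omega(\zeta)+\langle\lambda,\sigma\rangle\mid\omega=(\mu,\lambda)\in\Lambda(\zeta),\ \nu_\omega=\nu\}.$$
For this $q$, condition (3) reads

$$\langle\nu_\omega,u_k\rangle+\langle\mu,y_k\rangle\le h_k\big(Q_\omega(\zeta)+\langle\lambda,\sigma\rangle+\epsilon_k\big),\qquad\omega\in\Lambda(\zeta). \tag{13}$$

Take $w$ from (8), and let $z(h)=h\zeta+h^2(w+\eta x^\circ)$. Uniformly in $\eta\in[0,1]$,
$$g_j(z(h))=h^2\big(-\sigma_j+\eta g_j'x^\circ+o(1)\big),\qquad j\in I(\zeta).$$
The other constraints hold strictly for small $h>0$. Letting $\eta=\eta(h)$ tend to zero slowly enough, we make $z(h)$ feasible, with $g_j(z(h))=-h^2\sigma_j+o(h^2)$ on $I(\zeta)$. By (12), this arc supplies a $q$-sequence of $Y$ for $(u,f'\zeta)$ along every sequence $h_k\downarrow0$.

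Next, let $y\in D^q(Y+P)(u)$ with $y\leqq_Pf'\zeta$. Take a $q$-sequence for $(u,y)$ and feasible points $z_k=(x_k,h_ku_k)$ with $f(z_k)\leqq_Ph_ky_k$. Then $z_k\to0$ by Lemma 4.1(a), and (12)–(13) give

$$Q_\omega(z_k)+o(\|z_k\|^2)\le h_k^2\big(Q_\omega(\zeta)+\langle\lambda,\sigma\rangle+\epsilon_k\big),\qquad\omega\in\Lambda(\zeta). \tag{14}$$

If $\|z_k\|/h_k\to\infty$ along a subsequence, a cluster point $c$ of $z_k/\|z_k\|$ along it lies in $K\setminus\{0\}$ and satisfies $Q_\omega(c)\le0$. This contradicts (iv).

We may therefore assume that $z_k/h_k\to\zeta+c\in T$, with $c\in R^n$. Then
$$f'(\zeta+c)\leqq_Py\leqq_Pf'\zeta,$$
so $c\in C(\zeta)$, and (14) shows that $c\in N(\zeta,\sigma)$. By (2),
$$\|f'\zeta-y\|\le\langle\pi,f'\zeta-y\rangle\le\langle\pi,-f'c\rangle\le\rho(\zeta,\sigma).$$

Thus, the nonempty closed section $D^q(Y+P)(u)\cap(f'\zeta-P)$ lies within distance $\rho(\zeta,\sigma)$ of $f'\zeta$. It contains a minimal point of $D^q(Y+P)(u)$, which proves the first inequality. Lemma 3.1 gives the second. □

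The strong second-order condition that we use is the following.

**(S)** $Q_\omega(c)>0$ whenever $\omega\in\Lambda$, $c\in R^n$, $f'c\in-P\setminus\{0\}$, and $g_j'c=0$ for $j\in\operatorname{supp}\lambda$.

By (7), this condition places no restriction on multipliers with $\mu\in\operatorname{int}P^+$.

**Theorem 4.1.** Under Assumption 4.1,

$$\operatorname{cl}\operatorname{graph}M\subset\operatorname{graph}DW\subset\operatorname{graph}E. \tag{15}$$

In each of the two cases below, the three sets coincide, so that
$$DW(u)=E(u),\qquad\text{for every }u\in R^m,$$
and $W$ is proto-differentiable at the origin.

(a) Condition (S) holds.

(b) The Hessian $\nabla^2f(0)$ with respect to $(x,u)$ lies outside a certain Lebesgue null set $\mathcal N$ of $p$-tuples of symmetric matrices. The set $\mathcal N$ is determined by $P$, $\nabla f(0)$, $g(0)$, $\nabla g(0)$, and $\nabla^2g(0)$.

**Proof.** The inclusions (15) follow from Theorem 3.1 and Proposition 4.1. By Proposition 4.2(b), the other conclusions follow from this property:

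**(A)** For each undominated pair $(\zeta_0,\sigma_0)$, there are admissible pairs $(\zeta_r,\sigma_r)$ with $\zeta_r\to\zeta_0$ and $\rho(\zeta_r,\sigma_r)\to0$.

*Case (a).* Let $(\zeta,\sigma)$ be undominated, and let $c\in C(\zeta)$ with $f'c\ne0$. Then $c/2\in C(\zeta)$. Choose $\omega$ attaining the maximum in $\Delta(\zeta,\sigma,c/2)$. Since $Q_\omega$ is quadratic,
$$Q_\omega(\zeta+c)-Q_\omega(\zeta)-\langle\lambda,\sigma\rangle=2\Delta(\zeta,\sigma,c/2)+\langle\lambda,\sigma\rangle+\tfrac12Q_\omega(c).$$
The right-hand side is positive by (7) and (S). Hence, $\rho(\zeta,\sigma)=0$, and (A) holds with a constant sequence.

*Case (b), Step 1: the null set.* Fix the data listed in (b), and regard $H=\nabla^2f(0)$ as a variable. The admissible pairs and the sets $C(\zeta)$ and $\Lambda(\zeta)$ do not depend on $H$. We write $\Delta_H$ for (9). For an integer $r\ge1$, put
$$C_r(\zeta)=\{c\in C(\zeta)\mid\|c\|\le r,\ \langle\pi,-f'c\rangle\ge1/r\}.$$
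Let $\Omega$ range over the nonempty intersections of the set of admissible pairs with open balls of rational center and radius. Define
$$\psi_{\Omega,r}(H)=\sup_{(\zeta,\sigma)\in\Omega}\ \inf_{c\in C_r(\zeta)}\Delta_H(\zeta,\sigma,c).$$
If one of the sets $C_r(\zeta)$ here is empty, then $\psi_{\Omega,r}\equiv+\infty$. Otherwise, $\psi_{\Omega,r}$ is finite and Lipschitz, because $\zeta,\sigma,c,\omega$ range over bounded sets.

Call $(\Omega,r)$ *good* if there is a quadratic form $\Phi$ on $R^{n+m}$ with

$$\Phi(\zeta+c)-\Phi(\zeta)\ge1,\qquad\text{for all }(\zeta,\sigma)\in\Omega,\ c\in C_r(\zeta). \tag{16}$$

Since $\langle\mu,e\rangle=1$ on $\Lambda$, adding $t\Phi(\cdot)e$ to $f^{(2)}$ adds $t[\Phi(\zeta+c)-\Phi(\zeta)]$ to $\Delta_H$. For a good pair with $\psi_{\Omega,r}$ finite, this function is therefore strictly increasing along a fixed direction in the space of Hessians. Its zero set is closed and meets each line in that direction at most once. By Fubini's theorem, the zero set is null. Let $\mathcal N$ be the union of these countably many zero sets.

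*Step 2: good neighborhoods.* Now let $H$ be the Hessian of the given problem, let $(\zeta_0,\sigma_0)$ be undominated, and fix $r$. We claim that $(\Omega,r)$ is good for every sufficiently small $\Omega$ containing $(\zeta_0,\sigma_0)$. The map $C_r$ has a closed graph and uniformly bounded values. It therefore suffices to find $\Phi$ such that

$$\Phi(\zeta_0+c)>\Phi(\zeta_0),\qquad c\in C_r(\zeta_0), \tag{17}$$

since a multiple of $\Phi$ then satisfies (16).

If $\zeta_0=0$, take $\Phi=\|\cdot\|^2$. Otherwise, let $\ell$ be the line spanned by $\zeta_0$, and take
$$\Phi(\zeta)=\alpha\operatorname{dist}(\zeta,\ell)^2+\tau\langle\zeta_0,\zeta\rangle^2,\qquad\tau=\pm1.$$
For $c=s\zeta_0$, the difference $\Phi(\zeta_0+c)-\Phi(\zeta_0)$ equals $\tau s(2+s)\|\zeta_0\|^4$. We choose $\tau$ so that it is positive on $C_r(\zeta_0)\cap\ell$. If this set is empty, either sign will do.

If $s\zeta_0\in C_r(\zeta_0)$, then $\zeta_0\in R^n$ and $sf'\zeta_0\in-P\setminus\{0\}$. Since $P$ is pointed, all such $s$ have the same sign. If they are positive, take $\tau=1$.

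If they are negative, then they all satisfy $s\ge-1$, and we take $\tau=-1$. Indeed, $s<-1$ and $(1+s)\zeta_0\in T$ would give $-\zeta_0\in K$ and $-\zeta_0\in C(\zeta_0)$. By (iv), we would then have
$$\Delta_H(\zeta_0,\sigma_0,-\zeta_0)=\max_{\omega\in\Lambda(\zeta_0)}[-Q_\omega(\zeta_0)-\langle\lambda,\sigma_0\rangle]<0,$$
although the pair is undominated.

With this $\tau$, the second term of $\Phi$ satisfies (17) on a relatively open subset of $C_r(\zeta_0)$ containing $C_r(\zeta_0)\cap\ell$. On the compact remainder, $\operatorname{dist}(c,\ell)$ is bounded away from zero. A large $\alpha$ now gives (17).

*Step 3: property (A).* Suppose that $H\notin\mathcal N$. By Proposition 4.2(a), for all large $r$ we have $\|c\|\le r$ on $N(\zeta,\sigma)$ for every admissible pair within distance $1$ of $(\zeta_0,\sigma_0)$.

Choose a good $(\Omega,r)$ with $(\zeta_0,\sigma_0)\in\Omega$ and $\operatorname{diam}\Omega\le1/r$. Since $(\zeta_0,\sigma_0)$ is undominated, $\psi_{\Omega,r}(H)\ge0$. Since $H\notin\mathcal N$, this inequality is strict. Hence, for some $(\zeta_r,\sigma_r)\in\Omega$, the sets $N(\zeta_r,\sigma_r)$ and $C_r(\zeta_r)$ are disjoint. It follows that $\rho(\zeta_r,\sigma_r)\le1/r$, which proves (A). □

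For fixed data as in (b), the Hessians satisfying (iv) form a nonempty open set, and the formula holds for almost all of them. Example 5.2 will show that exceptions do occur.

**Example 4.1.** ($DY$ does not determine $DW$.) Let $P=R^2_+$, $e=(1,1)$, and $f(x,u)=(x,x^2-2\beta xu)$, with no constraints. The origin is not properly minimal. For every $\beta$,
$$DY(u)=R\times\{0\},\qquad\operatorname{Min}_PDY(u)=\varnothing.$$
The only multiplier is $\mu=(0,1)$, with $Q_\omega(d,u)=d^2-2\beta du$, and $C(\zeta)=(-\infty,0]$. Assumption 4.1 and (S) hold, and Theorem 4.1 gives
$$DW(u)=\{(d,0)\mid d\le\beta u\}.$$

We close this section with a Lipschitz property. Its hypotheses are modeled on those of Robinson (Ref. 16) for scalar programs.

**Theorem 4.2.** Suppose that Assumption 4.1(i)–(ii) holds and that the vectors $\nabla_xg_j(0)$, $j\in J$, are linearly independent. Suppose also that $Q_\omega(c)>0$ whenever $\omega\in\Lambda$, $c\in R^n\setminus\{0\}$, $f'c\leqq_P0$, and $g_j'c=0$ for $j\in\operatorname{supp}\lambda$. Then $DW=E$, and there are $\kappa>0$ and a neighborhood $V$ of $0\in R^p$ such that
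$$W(u)\cap V\subset W(\tilde u)+\kappa\|u-\tilde u\|\mathbb B,\qquad\text{for all }u,\tilde u\text{ near }0,$$
where $\mathbb B$ is the closed unit ball.

**Proof.** In view of (7), the hypotheses imply Assumption 4.1 and (S). Hence, $DW=E$.

Suppose that the Lipschitz property fails. Then there are $u_k,\tilde u_k\to0$ and efficient points $z_k=(x_k,u_k)$ with $f(z_k)\to0$ such that $W(\tilde u_k)$ has no point within distance $ks_k$ of $f(z_k)$, where $s_k=\|u_k-\tilde u_k\|>0$. Lemma 4.1 gives $z_k\to0$ and, along a subsequence, multipliers $\omega_k\to\omega$.

By the implicit function theorem, there are points $\tilde z_k=(\tilde x_k,\tilde u_k)$ with $g_j(\tilde z_k)=g_j(z_k)$ for $j\in J$ and $\|\tilde z_k-z_k\|=O(s_k)$. They are feasible for large $k$. By (i), there are efficient points $\bar z_k=(\bar x_k,\tilde u_k)$ with $f(\bar z_k)\leqq_Pf(\tilde z_k)$, and $\bar z_k\to0$ by Lemma 4.1(a).

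Put $t_k=\|\bar x_k-\tilde x_k\|$. The choice of $z_k$ forces $t_k/s_k\to\infty$. We may assume that $(\bar x_k-\tilde x_k)/t_k\to c$, and then $f'c\leqq_P0$. For $j\in\operatorname{supp}\lambda$, eventually $g_j(\tilde z_k)=0\ge g_j(\bar z_k)$. Hence, $g_j'c\le0$, and (7) gives $g_j'c=0$.

Finally, $L(\bar z_k,\omega_k)\le L(\tilde z_k,\omega_k)$ and $\nabla_xL(\tilde z_k,\omega_k)=O(s_k)$. Taylor's formula yields
$$0\ge O(s_kt_k)+t_k^2Q_\omega(c)+o(t_k^2).$$
Thus, $Q_\omega(c)\le0$, a contradiction. □

## 5. Right-Hand Side Perturbations in Multiobjective Programming

We now specialize to the problem

$$P\text{-minimize }f(x),\qquad\text{subject to }G(x)\le u, \tag{18}$$

so that $g(x,u)=G(x)-u$. Write $A=\nabla f(0)$ and $B_j=\nabla G_j(0)$. Here, $\nu_\omega=\lambda$, and $Q_\omega$ depends only on the decision component.

The parameter component of $w$ can be chosen so that (8) holds with $\sigma=0$, and this choice maximizes (9). Hence, $E(u)$ consists of the vectors $Ad$ with $B_jd\le u_j$, $j\in J$, that have the following property:

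> For every $\tilde d$ with $B_j\tilde d\le u_j$, $j\in J$, and $A\tilde d\leqq_PAd$, there is $\omega\in\Lambda$ such that $\lambda_j(B_jd-u_j)=0$, $j\in J$, and $Q_\omega(\tilde d)\ge Q_\omega(d)$.

In particular, each $y\in E(u)$ satisfies $\langle\mu,y\rangle+\langle\lambda,u\rangle=0$ for some multiplier.

Since $f$ does not depend on $u$, its Hessian in $(x,u)$ lies in a proper subspace and may belong to $\mathcal N$. We therefore give an explicit substitute for case (b) of Theorem 4.1. Call a multiplier *positive* if $\mu\in\operatorname{int}P^+$.

**Theorem 5.1.** Let Assumption 4.1 hold for (18).

(a) If $\zeta=(d,u)\in T$ and $\Lambda(\zeta)$ contains a positive multiplier, then $Ad\in DW(u)$.

(b) Suppose that each nonempty set $\Lambda(\zeta)$ either contains a positive multiplier or consists of a single $\omega$ with $\nabla^2_{xx}L(0,\omega)$ nonsingular. Then the three sets in (15) coincide, and $W$ is proto-differentiable at the origin.

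**Proof.** (a) By (7), $Ac=0$ on $C(\zeta)$. Hence, $\rho(\zeta,0)=0$, and Proposition 4.2 applies.

(b) We verify (A) for an undominated pair, which we may take to be $(\zeta,0)$. In view of the proof of (a), assume that $\Lambda(\zeta)=\{\omega\}$ with a nonsingular Hessian. Solve $\nabla^2_{xx}L(0,\omega)v=-A^{T}\pi$, and put $\zeta_t=\zeta+t(v,\nabla G(0)v)$ for $t>0$.

Since $g'\zeta_t=g'\zeta$, the pair $(\zeta_t,0)$ is admissible, $\Lambda(\zeta_t)=\{\omega\}$, and $C(\zeta_t)=C(\zeta)$. For $c$ in this set,
$$\Delta(\zeta_t,0,c)=\Delta(\zeta,0,c)+t\langle\pi,-Ac\rangle,$$
which is positive if $Ac\ne0$. Thus, $\rho(\zeta_t,0)=0$, and we let $t\downarrow0$. □

**Remark 5.1.** Part (a) is the conclusion of Theorem 5.1 in Ref. 1. Items (iii) and (v) of Assumption 5.1 there cannot hold together: the former produces a nonzero multiplier, in Eqs. (31)–(33) of that paper, and the latter excludes one. Part (a) establishes the conclusion under consistent hypotheses.

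Under (S), the question whether (1) is an equality turns out to depend on first derivatives only.

**Theorem 5.2.** Let Assumption 4.1 hold for (18), and consider the following condition.

**(C)** For every $(\mu,\lambda)\in\Lambda$, there is a positive $(\bar\mu,\bar\lambda)\in\Lambda$ with $\operatorname{supp}\bar\lambda\subset\operatorname{supp}\lambda$.

If (C) holds, then $DW(u)=\operatorname{Min}_PDY(u)$ for all $u$. Conversely, if (S) holds and $DW(u)\subset\operatorname{Min}_PDY(u)$ for all $u$, then (C) holds.

**Proof.** We first show that

$$\langle\mu,y\rangle+\langle\lambda,u\rangle\ge0,\qquad\omega\in\Lambda,\ y\in D(Y+P)(u). \tag{19}$$

Take feasible points $z_k=(x_k,h_ku_k)$ with $f(x_k)\leqq_Ph_ky_k$ and $(h_k,u_k,y_k)\to(0,u,y)$. Then $z_k\to0$, and (12) gives
$$h_k\big(\langle\mu,y_k\rangle+\langle\lambda,u_k\rangle\big)\ge Q_\omega(z_k)+o(\|z_k\|^2).$$
Along a subsequence, either $z_k=O(h_k)$, or $z_k/\|z_k\|$ converges to a nonzero element of $K$. The right-hand side is $O(h_k^2)$ in the first case and eventually positive in the second. This proves (19).

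Assume (C), and let $y\in DW(u)\subset DY(u)$. By Proposition 4.1, $y=Ad$ with $\Lambda(d,u)\ne\varnothing$. By (C), this set contains a positive multiplier, for which (19) is an equality at $y$. Hence, $y\in\operatorname{Min}_PDY(u)$. Moreover, (19) with $u=0$ and a positive multiplier gives (4) for $Y$. The opposite inclusion therefore follows from Theorem 3.1.

For the converse, fix $\omega\in\Lambda$. Put $u_j=0$ on $\operatorname{supp}\lambda$ and $u_j=1$ elsewhere, and let $\zeta=(0,u)$. Then $\omega\in\Lambda(\zeta)$. By (7) and (S),
$$\Delta(\zeta,0,c)\ge Q_\omega(c)>0,\qquad\text{for }c\in C(\zeta)\text{ with }Ac\ne0.$$
Thus, $\rho(\zeta,0)=0$, and $0\in DW(u)\subset\operatorname{Min}_PDY(u)$.

Suppose that $B_jc\le0$ on $\operatorname{supp}\lambda$. For small $t>0$, we have $(tc,u)\in T$. The decision $htc$ is then feasible for the parameter $\max\{hu,G(htc)\}=hu+o(h)$, where the maximum is componentwise. Hence, $tAc\in DY(u)$. It follows that the polyhedral cone
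$$Z=\{Ac\mid B_jc\le0\text{ for }j\in\operatorname{supp}\lambda\}$$
meets $-P$ only at $0$. Strict separation of $Z$ from a compact base of $-P$ gives $\bar\mu\in\operatorname{int}P^+$ that is nonnegative on $Z$. Farkas' lemma supplies $\bar\lambda\ge0$, supported in $\operatorname{supp}\lambda$, with $\nabla_xL(0,(\bar\mu,\bar\lambda))=0$. After normalization, this is (C). □

**Example 5.1.** (Equality in (1) without uniform efficiency.) Let $P=R^2_+$ and
$$f(x)=(2x_1^2+x_2^2,\ x_1^2+2x_2^2),\qquad G(x)=x_1+x_2.$$
Assumption 4.1 holds. The multipliers are all normalized pairs $(\mu,0)$, so (C) holds, and (1) is an equality.

For $u<0$, the point $(u/3,2u/3)$ is the unique feasible minimizer of $f_1$, and so it is efficient. Moving from it by $t(1,-1)$ changes $f$ by $(3t^2,3t^2-2ut)$. Its value is therefore not properly minimal. These values tend to $0$ with $u$, so the origin is not uniformly efficient.

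**Example 5.2.** ($DW$ can depend on third derivatives.) Let $P=R^3_+$ and
$$f(x)=(x,\,-x^2,\,x^2+\alpha x^3),\qquad G(x)=-x.$$
Assumption 4.1 holds, with $K=\{0\}$. Let $x$ and $u$ be small, with $x\ge-u$. A feasible $\tilde x\ne x$ dominating $x$ must satisfy $-u\le\tilde x\le-|x|$, and $f_3$ is strictly decreasing on this interval. Hence, $x$ is dominated exactly when $0<x\le u$ and $f_3(-x)\le f_3(x)$. The last inequality means $\alpha\ge0$. Consequently,
$$DW(1)=\begin{cases}\{(t,0,0)\mid t\ge-1\},&\alpha<0,\\[2pt]\{(t,0,0)\mid-1\le t\le0\text{ or }t\ge1\},&\alpha\ge0.\end{cases}$$
The first and second derivatives at the origin do not depend on $\alpha$. Thus, no formula in these derivatives can give $DW$ under Assumption 4.1 alone.

## 6. Conclusions

Tanino's inclusion is one member of a family of inner estimates which hold under a local domination property (Theorem 3.1). For $C^2$ problems with a solid ordering cone that satisfy Assumption 4.1, this family exhausts the graph of $DW$ up to closure, and $DW$ is given by (10), provided that (S) holds or the Hessian avoids a null set (Theorem 4.1). Example 5.2 shows that some such proviso is necessary. We have also obtained a Lipschitz property under linear independence and a stronger second-order condition (Theorem 4.2). For right-hand side perturbations satisfying Assumption 4.1 and (S), we have characterized equality in (1) by the multipliers (Theorem 5.2).

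The exact formula requires more smoothness than the results of Ref. 6, and it does not cover a nominal value attained by several decisions. That case, and the case of nonpolyhedral conic constraints, are left open.
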